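# Uniform Bahadur–Kiefer theory for spatial quantiles on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample spatial quantiles of Konen and Paindaveine (2023) on $\mathcal S^{d-1}$, $d\ge3$, for distributions with a bounded density and a unique, nondegenerate Fréchet median $m$. With $m$ estimated, we prove a Bahadur representation and a functional central limit theorem that are uniform over all directions and all orders $\alpha\in[0,1]$. The representation also corrects the linear term published for a single quantile. If the density is bounded away from zero near $-m$, the uniform remainder has exact order in probability $n^{-1/2}/\log n$ for $d=3$ and $n^{-(d-2)/(d-1)}$ for $d\ge4$. If $d\ge4$ and the density is continuous and positive at $-m$, the normalized remainder converges to an explicit scale mixture of Fréchet laws.

*Key words and phrases.* Bahadur–Kiefer representation, directional statistics, extreme quantiles, Fréchet medians, spatial quantiles.

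## 1. Introduction

Inference based on sample quantiles usually rests on a *Bahadur representation*, which writes the estimation error as an average of independent terms plus a remainder. On the real line, the theory begun by Bahadur (1966) and Kiefer (1970) treats all orders at once and identifies the size of the remainder. Less is known for the *spatial quantiles* of Chaudhuri (1996). For a random vector $Y$, an order $\alpha\in[0,1)$ and a unit vector $u$, these minimize
$$q\mapsto \mathrm E\big[|Y-q|-|Y|\big]-\alpha u'q.\tag{1.1}$$
Representations are available for a fixed quantile (Niemiro (1992), Chaudhuri (1996)) and for the quantile process with orders bounded away from one (Koltchinskii (1994, 1997)). As $\alpha\to1$, the quantiles escape to infinity and the Hessian of (1.1) degenerates. Girard and Stupfler (2017) and Singha, Kratz and Vadlamani (2026) describe population quantiles in this regime, and Singha, Kratz and Vadlamani (2023) study sample quantiles along sequences $\alpha_n\to1$.

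Konen and Paindaveine (2023), hereafter KP, carried spatial quantiles over to $\mathcal S^{d-1}$ by a stereographic projection centered at the Fréchet median $m$. Their main asymptotic result, Theorem 6.2(ii), is a representation with remainder $o_{\rm P}(n^{-1/2})$ for one order $\alpha\in(0,1)$ and one limiting direction. Their Section 7.2 notes the need for a process version and leaves it aside.

We obtain such a version under the same assumptions and without trimming the extreme orders. When the density is bounded away from zero near $-m$, we also determine the exact order of the uniform remainder. Two difficulties arise near $-m$. First, the projected data are heavy-tailed, and their variance may be infinite when $d=3$. Second, estimating $m$ moves the pole of the projection, which affects the most outlying observations most. Our proofs combine the convexity argument familiar from Niemiro (1992) with an anisotropic rescaling of each quantile and a dyadic decomposition around $-m$.

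Section 2 defines the quantile process and its influence function. Section 3 states the results, and Section 4 lists some remaining questions. The proofs are in the Supplementary Material that follows.

We write $|\cdot|$ for Euclidean and operator norms, $d(\cdot,\cdot)$ for geodesic distance, and $s(z)=z/|z|$, with $s(0)=0$. We put $k=d-1$ and $T=\{z\in\mathbb R^d:m'z=0\}$. The unit sphere of $T$ is $\mathcal U$, and the identity of $T$ is $I$.

## 2. The spherical quantile process

Let $X,X_1,X_2,\dots$ be independent with distribution $P$ on $\mathcal S^{d-1}$. A Fréchet median $m$ minimizes $\mu\mapsto\mathrm E[d(\mu,X)]$. Put
$$\pi(x)=\frac{x-(m'x)m}{1+m'x},\qquad Y=\pi(X),\qquad Y_i=\pi(X_i).$$
We work under the hypotheses of Theorem 6.2(ii) in KP.

**Assumption A.** *The dimension is $d\ge3$, the measure $P$ has a bounded density $f$ with respect to surface measure, its Fréchet median $m$ is unique, and $K=\mathrm E[\cot(d(m,X))\{I-s(Y)s(Y)'\}]$ is invertible on $T$.*

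### 2.1. Population and sample quantiles

The map $R(q)=\mathrm E[s(q-Y)]$ is a homeomorphism from $T$ onto its open unit ball (Koltchinskii (1997); KP, Theorem 4.4). For $u\in\mathcal U$, the spherical quantiles are $\mu_{\alpha,u}=\pi^{-1}(R^{-1}(\alpha u))$ if $\alpha<1$, and $\mu_{1,u}=-m$.

Let $\hat m$ be a sample Fréchet median. The sample quantiles $\hat\mu^{\hat m}_{\alpha,v}$ of KP are indexed by directions $v$ tangent at $\hat m$, which we match with $\mathcal U$ by parallel transport. For $a\in T$, let $O_a=\exp(am'-ma')$, and choose $\hat a\in T$ with $O_{\hat a}m=\hat m$ and $|\hat a|=d(m,\hat m)$. Then
$$\hat\mu_{\alpha,u}:=\hat\mu^{\hat m}_{\alpha,O_{\hat a}u}=O_{\hat a}\pi^{-1}(\hat q)\quad(\alpha<1),\qquad \hat\mu_{1,u}:=-\hat m,$$
where $\hat q$ minimizes $z\mapsto n^{-1}\sum_i|z-\hat Y_i|-\alpha u'z$ and $\hat Y_i=\pi(O_{-\hat a}X_i)$.

For $n\ge4$, the observations almost surely lie on no circle, so the $\hat Y_i$ are not collinear. The sample quantiles are then unique and, like the population ones, continuous on $[0,1]\times\mathcal U$ (KP, Theorems 3.1 and 3.4).

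### 2.2. The influence function

For $y,z,q\in T$, let
$$N(z)=\frac{I-s(z)s(z)'}{|z|},\qquad G(y)=\frac{1-|y|^2}{2}I+yy',$$
$$V_q=\mathrm E[N(q-Y)],\qquad W_q=\mathrm E[N(q-Y)G(Y)],\qquad \Lambda_q=d\pi^{-1}(q)V_q^{-1}.$$
Since $f$ is bounded and $k\ge2$, these matrices are finite and continuous in $q$, and $V_q$ is the derivative of $R$. Direct differentiation shows that $a\mapsto\pi(O_{-a}x)$ has derivative $-G(\pi(x))$ at zero. Thus $W_q$ measures the effect on $R(q)$ of moving the pole.

**Definition 2.1.** For $\alpha<1$, write $q=R^{-1}(\alpha u)$, $\mu=\mu_{\alpha,u}$ and $\Gamma_qa=(m'\mu)a-(\mu'a)m-\Lambda_qW_qa$. The *influence function* is
$$\phi_{\alpha,u}(x)=\Gamma_qK^{-1}s(\pi(x))+\Lambda_q\{s(\pi(x)-q)+\alpha u\},$$
with $\phi_{1,u}(x)=-K^{-1}s(\pi(x))$. The *uniform remainder* is
$$\Delta_n=\sup_{\alpha\in[0,1],\,u\in\mathcal U}\Big|\hat\mu_{\alpha,u}-\mu_{\alpha,u}-\frac1n\sum_{i=1}^n\phi_{\alpha,u}(X_i)\Big|.$$

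## 3. Asymptotics

### 3.1. The uniform representation

Our first result requires nothing beyond Assumption A.

**Theorem 3.1.** *Let Assumption A hold. Then:*

*(i) $\Delta_n=o_{\rm P}(n^{-1/2})$;*

*(ii) the process $(\alpha,u)\mapsto\sqrt n(\hat\mu_{\alpha,u}-\mu_{\alpha,u})$ converges weakly in $C([0,1]\times\mathcal U,\mathbb R^d)$ to a centered Gaussian process with covariance $\mathrm E[\phi_{\alpha_1,u_1}(X)\phi_{\alpha_2,u_2}(X)']$.*

Uniformity allows data-driven indices. Let $u_n$ be a unit vector tangent at $\hat m$, and suppose that $(\alpha_n,u_n)\to(\alpha,u)\in[0,1]\times\mathcal U$ in probability. The theorem gives
$$\sqrt n\big(\hat\mu^{\hat m}_{\alpha_n,u_n}-\mu_{\alpha_n,O_{-\hat a}u_n}\big)=\frac1{\sqrt n}\sum_{i=1}^n\phi_{\alpha,u}(X_i)+o_{\rm P}(1).\tag{3.1}$$
In particular, $\alpha_n$ may tend to one at any speed.

For a fixed order, (3.1) differs from equation (6.2) in KP. That equation has $(m'\mu)\sqrt n(\hat m-m)$ in place of the term involving $\Gamma_q$, has the opposite sign in the other term, and is centered at $\mu=\mu_{\alpha,u}$ for every sequence $u_n\to u$. It cannot hold as printed when $0<|m'\mu|<1$. Indeed, take its inner product with $\mu$. The left side is nonpositive, because both quantiles are unit vectors. The right side becomes $(m'\mu)\mu'\sqrt n(\hat m-m)+o_{\rm P}(1)$, which has a nondegenerate centered normal limit. Our proofs do not use that equation.

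### 3.2. The size of the remainder

The order of $\Delta_n$ depends on the dimension. Put
$$\lambda_n=\begin{cases}n^{-1/2}/\log n&\text{if }d=3,\\ n^{-(d-2)/(d-1)}&\text{if }d\ge4.\end{cases}$$

**Theorem 3.2.** *(i) Under Assumption A with $d\ge4$, we have $\Delta_n=O_{\rm P}(\lambda_n)$.*

*(ii) Under Assumption A, if $f$ is bounded away from zero near $-m$, then both $\Delta_n/\lambda_n$ and $\lambda_n/\Delta_n$ are $O_{\rm P}(1)$.*

*(iii) For $d=3$ and any positive sequence $b_n\to0$, there is a $P$ satisfying Assumption A for which $\Delta_n$ is not $O_{\rm P}(b_nn^{-1/2})$.*

By (iii), the rate in Theorem 3.1(i) cannot be improved on $\mathcal S^2$ without a further assumption.

For $d\ge4$, we can identify the limit law. In this case $Y$ has a finite covariance matrix $\Sigma$. Let $\sigma^2(u)=\operatorname{tr}\Sigma-u'\Sigma u>0$, the quantity that governs extreme population quantiles in Girard and Stupfler (2017). Let $Z$ be a centered Gaussian vector in $T$ with covariance $K^{-1}\mathrm E[s(Y)s(Y)']K^{-1}$.

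**Theorem 3.3.** *Let Assumption A hold with $d\ge4$, and let $f$ be continuous and positive at $-m$. Then, for every $x>0$,*
$$\mathrm P[\Delta_n\le x\lambda_n]\to\mathrm E\exp\bigg\{-\frac{4^kf(-m)}{k\,x^k}\int_{\mathcal U}\Big(\frac{1+|u's(Z)|}{\sigma^2(u)}\Big)^k\,du\bigg\},$$
*where $du$ is surface measure on $\mathcal U$.*

The proof shows that the supremum is produced by the few observations nearest to $-m$. Estimation of the median enters the limit through the direction $s(Z)$ of its error.

## 4. Final comments

All results above concern a fixed dimension and hold in probability or in law. Almost sure versions are not considered. For $d=3$, Theorem 3.2(ii) gives the exact order of $\Delta_n$, but we have not identified its limit law. In that case the error in $\hat m$ is of the same order as the distance from $-m$ to the sample, so the reduction to a single observation used for Theorem 3.3 does not apply.

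## Supplementary Material

The constants $c,C>0$ may depend on $P$ and on a fixed number $M$, but not on $n$, $q$ or $j$. Stochastic orders are uniform over the values of $q$ under consideration. We write $Pg=\int g\,dP$ and $P[g;B]=\int_Bg\,dP$. The empirical measure is $P_n$, and $\mathbb G_n=\sqrt n(P_n-P)$.

### S.1. Deterministic estimates

Let $\delta(x)=|x+m|/2=(1+|\pi(x)|^2)^{-1/2}$. Both $\pi$ and $\pi^{-1}$ are restrictions of the inversion $z\mapsto-m+2(z+m)/|z+m|^2$, whose $l$th derivative is $O(|z+m|^{-l-1})$, and
$$|x-z|=2\delta(x)\delta(z)|\pi(x)-\pi(z)|.\tag{S.1}$$
A ball of radius $h$ has probability at most $Ch^k$. Splitting at $h=P(B)^{1/k}$ therefore gives
$$P[|x-x_0|^{-\gamma};B]\le CP(B)^{1-\gamma/k},\qquad 0\le\gamma<k.\tag{S.2}$$

For $j\ge0$, let $A_j=\{2^{-j-1}<\delta\le2^{-j}\}$ and $p_j=4^jP(A_j)$, so that $p_j\le C2^{-(k-2)j}$. Put
$$\kappa_j=\sum_{i\ge0}2^{-|i-j|}p_i,\qquad L_j=1+\sum_{i\le j}p_i,\qquad \ell_j=\begin{cases}1+\sum_{i\le j}p_i^3&\text{if }k=2,\\1&\text{if }k\ge3.\end{cases}$$
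Then $c2^{-j}\le\kappa_j\le C$, $0\le\ell_{j+1}-\ell_j\le C$ and $\ell_j\le CL_j\le C(1+j)$. Moreover,
$$\sum_j\kappa_j^3/\ell_j^2<\infty,\qquad\text{hence}\quad\sqrt{\kappa_j}/\ell_j\to0.\tag{S.3}$$
For $k\ge3$, this follows from $\kappa_j\le C(1+j)2^{-j}$. For $k=2$, Jensen's inequality gives $S_j:=1+\sum_{i\le j}\kappa_i^3\le C\ell_j$, and $\sum_j(S_j-S_{j-1})/S_j^2\le1$.

To each $q\in T$ we attach $\mu=\pi^{-1}(q)$, $r=\delta(\mu)$, $\rho=1/r$, and the *level* $j$ for which $\mu\in A_j$. Let $e=s(q)$, or any unit vector of $T$ if $q=0$. Write $h^\perp=(I-ee')h$ and
$$H=H_q=\rho\,ee'+\sqrt{\ell_j}\,(I-ee').$$
Fix $c_0\in(0,1/2]$ such that $c_0|H|\le\rho/2$ for all $q$. For $|t|\le c_0$, the value of $\rho$ at $q_t=q+Ht$ lies in $[\rho/2,3\rho/2]$, so the levels of $q$ and $q_t$ differ by at most one. Define
$$\psi_{q,t,a}(x)=H\{s(q_t-\pi(O_{-a}x))-e\},$$
with value zero if $O_{-a}x=-m$, and
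$$F_q(x)=r\ell_j+\frac r{(r+\delta(x))^2},\qquad\omega_q(x)=\frac1{\delta(x)}+\frac1{|x-\mu|}.$$
We write $F_j$ for $F_q$ when $r=2^{-j}$. It is comparable to $F_q$ for every $q$ of level $j$.

**Lemma S.1.** *Let $|t|\le c_0$ and $|a|\le M(r+\delta(x))$. Put $\eta=|t|+(r|t|+|a|)\omega_q$ and $\dot\psi=HN(q-\pi(x))\{Ht+G(\pi(x))a\}$. Then, at $x$:*

*(i) $|\psi_{q,t,a}|\le CF_q$;*

*(ii) $|\psi_{q,t,a}-\psi_{q,0,0}|\le CF_q\min(1,\eta)$ and $|\psi_{q,t,a}-\psi_{q,t,0}|\le C|a|F_q\omega_{q_t}$;*

*(iii) if $x\notin\{-m,\mu\}$, then $|\dot\psi|\le CF_q\eta$ and $|\psi_{q,t,a}-\psi_{q,0,0}-\dot\psi|\le CF_q\min(\eta,\eta^2)$.*

*Proof.* Let $\theta=r\sqrt{\ell_j}+r/(r+\delta)$, so that $\theta\le C$ and $F_q\le\rho\theta^2\le2F_q$. We use the lemma only when $|a|\le Mr+\delta(x)$, and the hypothesis on $a$ is to be read in this narrower form. It gives $\delta(O_{-a}x)\ge(\delta(x)-Mr)/2$, hence $F_q(O_{-a}x)\le CF_q(x)$. It therefore suffices to prove (i) for $a=0$.

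The vector $z=q_t-\pi(x)$ differs from $\rho(1+e't)e$ by at most $1+\sqrt{\ell_j}+1/\delta$. Since $|s(z)-s(w)|\le\min(2,2|z-w|/|w|)$, we get $|s(z)-e|\le C\theta$. Also, $|e'(s(z)-e)|\le|s(z)-e|^2$ and $\sqrt{\ell_j}\le\rho\theta$. This proves (i). It also shows that $\Pi=I-s(z)s(z)'$ satisfies $|H\Pi|=|\Pi H|\le C\rho\theta$.

Now consider $z(\tau)=q_{\tau t}-\pi(O_{-\tau a}x)$ for $\tau\in[0,1]$. Evaluate $\delta$ at $O_{-\tau a}x$, and let $D=|O_{-\tau a}x-\pi^{-1}(q_{\tau t})|$. Along this path, $\delta$ and $D$ change by at most $C(|a|+r|t|)$. If $\eta\le c$, with $c$ small, they thus stay within a factor two of their initial values. The following bounds hold at $\tau=0$ in all cases, and at every $\tau$ if $\eta\le c$.

By (S.1), $1/|z|\le4r\delta/D$. The triangle inequality gives $\delta\le C(r+D)$ and $r\le C(\delta+D)$, so that
$$\delta/D\le C(1+r\omega_q),\qquad r/(\delta D)\le C\theta\omega_q.$$
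We also have
$$|\dot z|\le C(\rho|t|+|a|\delta^{-2}),\quad|\Pi\dot z|\le C(\rho\theta|t|+|a|\delta^{-2}),\quad|\ddot z|\le C|a|^2\delta^{-3}.$$
Consequently, $|\dot z|\le C\eta|z|$, $|\Pi\dot z|\le C\theta\eta|z|$ and $|\ddot z|\le C\theta\eta^2|z|$. The derivatives of $s=s(z(\tau))$ are
$$\dot s=\frac{\Pi\dot z}{|z|},\qquad\ddot s=\frac{\Pi\ddot z}{|z|}-\frac{2(s'\dot z)\Pi\dot z+|\Pi\dot z|^2s}{|z|^2}.$$
Using $\Pi^2=\Pi$, we obtain $|H\dot s|\le CF_q\eta$ and $|H\ddot s|\le CF_q\eta^2$.

For $\eta\le c$, Taylor's formula gives (iii) and the first bound in (ii). For $\eta>c$, they follow from (i) and the bound at $\tau=0$. The same argument with $q_{\tau t}$ frozen at $q_t$ gives the second bound in (ii). ∎

**Lemma S.2.** *Let $|t|\le c_0$ and $\omega=\omega_{q_t}$. Then $F_q\le C\min(\rho,1/\delta)$ and*
$$PF_q\le CrL_j,\quad PF_q^2\le C\kappa_j,\quad P[F_q\omega]\le C\sqrt{\kappa_j},\quad P[F_q\omega^{3/2}]\le C\sqrt\rho.$$
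*If $k\ge3$, then also $P[F_q\omega]\le Cr(1+j)$ and $P[F_q\omega^2]\le C$.*

*Proof.* The pointwise bound follows from $r\ell_j\le C$. The set $B=\{\delta\le4r\}$ has $P(B)\le C\min(r^2\kappa_j,r^k)$. Its contribution to each integral is bounded by using $F_q\le C\rho$ and (S.2). Off $B$, we have $\omega\le2/\delta$. Hence, for $l=1,2$ and $0\le\gamma<k$,
$$P[F_q^l\omega^\gamma;B^c]\le Cr^l\Big(\ell_j^l+\sum_{i\le j}2^{(2l+\gamma-2)i}p_i\Big).$$
The claims follow from this, the bound on $p_i$, and $r\ell_j\le C\sqrt{\kappa_j}$. ∎

Integrating the first bound of Lemma S.1(iii) yields
$$|HV_qH|\le CrL_j,\qquad|HW_q|\le CP[F_q\omega_q].\tag{S.4}$$

**Lemma S.3.** *(i) If $z\in q+\mathbb Rh$ and $|z|\le2\rho$, then $h'V_zh\ge cr\ell_j|H^{-1}h|^2$.*

*(ii) We have $|\Lambda_qH^{-1}|\le C/\ell_j$ and $|\Lambda_q|\ge c\rho/L_j$.*

*(iii) If $k\ge3$, then $|\Lambda_qh|=2\rho\{|e'h|/\sigma^2(e)+o(|h|)\}$ as $|q|\to\infty$, uniformly in $e$ and $h$.*

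*Proof.* (i) Write $h\wedge y$ for the exterior product, so that $|h\wedge y|^2=|h|^2|y|^2-(h'y)^2$. Fix $M_0$ with $\mathrm P[|Y|\le M_0]>0$. Since $h\wedge z=h\wedge q$,
$$h'V_zh=\mathrm E\frac{|h\wedge(q-Y)|^2}{|z-Y|^3}\ge cr^3Q,\qquad Q:=\mathrm E\big[|h\wedge(q-Y)|^2;|Y|\le M_0+2\rho\big].$$
Given $|Y|\le M_0$, the vector $Y$ has some mean $y_0$ and a nonsingular covariance. Hence
$$Q\ge c(|h\wedge(q-y_0)|^2+|h|^2)\ge c(\rho^2|h^\perp|^2+|h|^2).$$
It remains to show that $Q\ge c\ell_j|h|^2$ when $k=2$.

The set $\pi(A_i)$ lies in the ball of radius $2^{i+1}$, and the density of $Y$ on it is at most $C16^{-i}$. Its part within distance $b2^i$ of the line $q+\mathbb Rh$ thus has probability at most $C_1b4^{-i}$. Take $b=p_i/(2C_1)$. The rest of $\pi(A_i)$ then has probability at least $4^{-i}p_i/2$. For each $i\le j$, it contributes at least $cp_i^3|h|^2$ to $Q$. Summing over $i$ proves (i).

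(ii) By (S.1), $|\Lambda_qh|=2r^2|V_q^{-1}h|$. The first bound follows from (i) and $V_q^{-1}H^{-1}=H(HV_qH)^{-1}$. The second follows from $e'V_qe\le Cr^3L_j$, a consequence of (S.4).

(iii) For $|t|\le1$,
$$\rho\,t'HV_qHt=\mathrm E\Big[\frac{\rho^3}{|q-Y|^3}\big|e\wedge\{(e't)Y+r|q|t^\perp\}+rt^\perp\wedge Y\big|^2\Big].$$
By (S.1) and (S.2), the set $\{\delta\le4r\}$ contributes at most $C\rho P[\omega_q;\delta\le4r]\le Cr^{k-2}$. Elsewhere, for large $\rho$, the integrand is at most $C(1+|Y|^2)$. By dominated convergence, the quadratic form equals $\mathrm E|(e't)Y^\perp+t^\perp|^2+o(1)$, uniformly in $e$ and $t$.

The latter form is positive definite, uniformly in $e$, and its minimum under $e't=1$ is $\sigma^2(e)$. Since $rH=ee'+o(1)$,
$$r^3V_q^{-1}=(rH)(\rho HV_qH)^{-1}(rH)=ee'/\sigma^2(e)+o(1).\qquad∎$$

### S.2. First-order bounds

The coordinates of the functions used below are semialgebraic jointly in $x$ and a finite-dimensional parameter, once $H$, $O_a$ and all thresholds are counted as parameters. The resulting classes are therefore suitably measurable VC-subgraph classes of bounded index (Stengle and Yukich (1989)). For such a class with envelope $\bar g$,
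$$\mathrm E\sup|\mathbb G_ng|\le C(P\bar g^2)^{1/2},\qquad\mathrm E\sup|\mathbb G_ng|^6\le C\{(P\bar g^2)^3+n^{-2}P\bar g^6\};\tag{S.5}$$
see van der Vaart and Wellner (1996), Theorems 2.6.7, 2.14.1 and 2.14.5. If moreover $\bar g\le b$ and $\sup Pg^2<\nu^2<P\bar g^2$, then Theorem 2.1 of van der Vaart and Wellner (2011) gives
$$\mathrm E\sup|\mathbb G_ng|\le C(\nu\sqrt w+bw/\sqrt n),\qquad w=\log(3P\bar g^2/\nu^2).\tag{S.6}$$

We start with a quantitative form of Theorem 6.1(ii) in KP. Let $\beta=3/2$ if $k=2$, and $\beta=2$ otherwise. Note that $n^{-\beta/2}=o(\lambda_n)$.

**Lemma S.4.** *Almost surely, no observation equals $-\hat m$. Moreover,*
$$\hat a=K^{-1}P_ns(Y)+O_{\rm P}(n^{-\beta/2}),\qquad\max_{i\le n}\ \max_{a\in\{0,\hat a\}}\frac1{\delta(O_{-a}X_i)}=O_{\rm P}(\sqrt n).$$

*Proof.* Almost surely, no two observations are equal or antipodal. If $X_i=-\hat m$, then $d(\cdot,X_i)$ decreases at unit speed in every direction from $\hat m$, while the other distances are smooth there. This contradicts minimality. The first-order condition at $\hat m$ now gives $|\sum_is(\hat Y_i)|\le1$.

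The first-order condition at $m$ is $R(0)=0$. Also $W_0=K$, because $(1-|Y|^2)/(2|Y|)=\cot d(m,X)$. Lemma S.1(iii) at $q=0$ thus gives
$$\mathrm E[s(\pi(O_{-a}X))]=-Ka+O(|a|^\beta).$$
By (S.5), $|K\hat a|\le O_{\rm P}(n^{-1/2})+C|\hat a|^\beta$. Since $\hat m\to m$ almost surely (KP, Theorem 6.1(i)), we get $\hat a=O_{\rm P}(n^{-1/2})$. The class $\{\psi_{0,0,a}-\psi_{0,0,0}:|a|\le Mn^{-1/2}\}$ has envelope $C(n^{-1/2}\omega_0)^{\beta/2}$. A second use of (S.5) gives
$$K\hat a=P_ns(Y)+O_{\rm P}(n^{-1}+n^{-\beta/2}+n^{-1/2-\beta/4}),$$
which is the stated expansion.

Finally, let $m_i=O_{a_i}m$, where $a_i=K^{-1}n^{-1}\sum_{l\ne i}s(Y_l)$. Then $\max_i|m_i-\hat m|=o_{\rm P}(n^{-1/2})$. Since $m_i$ is independent of $X_i$, we have $\mathrm P[\min_i|X_i+m_i|\le\epsilon n^{-1/2}]\le C\epsilon^2$. The same bound holds with $m$ in place of $m_i$. ∎

Define $J$ by $2^J\le\sqrt n<2^{J+1}$, and let
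$$\Xi_j=\sup\big\{|P_n\psi_{q,t,a}-P\psi_{q,t,0}|:\ q\text{ of level }j,\ |t|\le c_0,\ a\in\{0,\hat a\}\big\}.$$

**Lemma S.5.** *(i) We have $\sup_j\Xi_j/\ell_j=O_{\rm P}(n^{-1/2})$, and $\sup_{j\ge j_n}\Xi_j/\ell_j=o_{\rm P}(n^{-1/2})$ whenever $j_n\to\infty$.*

*(ii) Both $\max_{j\le J}\Xi_j/(1+j)^{1/3}$ and $\sup_{j\ge J-1}\Xi_j$ are $O_{\rm P}(n^{-1/2})$.*

*(iii) If $k\ge3$, then $\sup_j2^j\Xi_j=O_{\rm P}(\gamma_n)$, where $\gamma_n=n^{-1/2+4/(5k)}$.*

*Proof.* By Lemma S.4, we may restrict to $|a|\le Mn^{-1/2}$, with $M\ge4$ fixed.

Let $j\le J$, so that $|a|\le2Mr$. Lemmas S.1(ii) and S.2 give $\sqrt n\,\Xi_j\le\xi_j+C\sqrt{\kappa_j}$, where $\xi_j$ is the supremum of $|\mathbb G_n\psi_{q,t,a}|$ at level $j$. The envelope is $CF_j$, and $PF_j^6\le C16^j\kappa_j$. By (S.5),
$$\mathrm E\,\xi_j^6\le C(\kappa_j^3+16^{j-J}\kappa_j).$$
By (S.3), $\sum_{j_n\le j\le J}\mathrm E\,\xi_j^6/\ell_j^6$ is bounded, and it tends to zero if $j_n\to\infty$. Also, $\mathrm E\,\xi_j^6\le C$, so $\sum_{j\le J}\mathrm E\,\xi_j^6/(1+j)^2\le C$. This proves (i) and (ii) for the levels $j\le J$.

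For the levels $j>J$, let $B=\{\delta\le M2^{-J}\}$, so that $P(B)\le C\kappa_J/n$. Off $B$, we have $|a|\le\delta$, $F_q\le CF_J$ and $\omega_{q_t}\le2/\delta$. By (S.5) and Lemmas S.1 and S.2, the contribution of $B^c$ to $\sup_{j>J}\Xi_j$ is $O_{\rm P}(\sqrt{\kappa_J/n})$.

On $B$, we use $|\psi_{q,t,a}(x)|=|\psi_{q,t,0}(O_{-a}x)|\le C/\delta(O_{-a}x)$. The population contribution is at most $CP(B)^{1/2}$ by (S.2). The empirical one is at most $P_n(B)\,O_{\rm P}(\sqrt n)$ by Lemma S.4. Hence $\sup_{j>J}\Xi_j=O_{\rm P}(\sqrt{\kappa_J/n})$. Together with (S.3), this completes (i) and (ii).

For (iii), let $\delta_n=n^{-1/k}(\log n)^{-3}$. With probability tending to one, $B=\{\delta\le\delta_n\}$ contains no observation. Off $B$, we have $|a|\le\delta$ for large $n$. Everywhere, $\rho F_q\le2\delta^{-2}$, and $P\omega_{q_t}^{5/2}\le C$ by (S.2). We bound the empirical process off $B$, the effect of $a$ off $B$, and the integral over $B$, in this order:
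$$\sup_j2^j\Xi_j\le O_{\rm P}(n^{-1/2}\delta_n^{-3/4})+Cn^{-1/2}\delta_n^{-1/2}+C\delta_n^{k-2}=O_{\rm P}(\gamma_n).\qquad∎$$

From now on, $\hat q$ is the sample quantile with index $\alpha u=R(q)$, and $\tilde\mu=\pi^{-1}(\hat q)$.

**Lemma S.6.** *With probability tending to one, the following hold for all $q$:*

*(i) $|\tilde\mu-\mu|\le C\sup_{i\ge\min(j,J)-1}\Xi_i/\ell_i$;*

*(ii) if $j\le J$, then $\hat t=H^{-1}(\hat q-q)$ satisfies $|\hat t|<c_0$ and $r|\hat t|\le C\,\Xi_j/\ell_j$.*

*Proof.* Suppose that $h=\hat q-q\ne0$, and let $\hat R(z)=n^{-1}\sum_is(z-\hat Y_i)$. Take $z_l=q+\tau_lh$, with $0\le\tau_1\le\tau_2<1$. Monotonicity of subgradients gives $h'\hat R(z_2)\le h'R(q)\le h'R(z_1)$. Therefore
$$h'\{R(z_2)-R(z_1)\}\le h'\{R(z_2)-\hat R(z_2)\}.$$
Let $b$ be either $q$ or $\hat q$, with associated $r_b$, $H_b$ and level $i$. Put $t=H_b^{-1}h$ and $\tau=\min(1,c_0/|t|)$. Let $[\tau_1,\tau_2]$ increase to $[0,\tau]$ if $b=q$, and to $[1-\tau,1]$ if $b=\hat q$. The right side is at most $|t|\,\Xi_i$. By Lemma S.3(i), the limit of the left side is at least $c\tau r_b\ell_i|t|^2$. Thus
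$$r_b\min(c_0,|t|)\le C\,\Xi_i/\ell_i.\tag{S.7}$$
Lemma S.5(i), with $j_n=J/2$, gives $\max_{i\le J}2^i\Xi_i/\ell_i=o_{\rm P}(1)$. So, with probability tending to one, (S.7) forces $|t|<c_0$ whenever $i\le J$. The choice $b=q$ proves (ii).

For (i), let $b$ be the endpoint of smaller norm. By (S.1),
$$|\tilde\mu-\mu|\le\min(4r_b,2r_b^2|h|)\le Cr_b\min(c_0,|t|).$$
If $i\le J$, then $|t|<c_0$, so $i\ge j-1$. In all cases $i\ge\min(j,J)-1$, and (S.7) applies. ∎

### S.3. Proof of Theorem 3.1

By (S.4) and Lemmas S.2 and S.3, $|\Lambda_qW_q|\le C\sqrt{\kappa_j}/\ell_j$. In particular, $\Gamma_q$ is bounded. Expanding $O_{\hat a}$ and using Lemmas S.5 and S.6, we get
$$\hat\mu_{\alpha,u}-\mu=(m'\mu)\hat a-(\mu'\hat a)m+\tilde\mu-\mu+O_{\rm P}(n^{-1}).$$
Lemma S.4, which also handles $\alpha=1$, then gives $\Delta_n=\sup_q|\mathcal E_n(q)|+o_{\rm P}(\lambda_n)$, where
$$\mathcal E_n(q)=\tilde\mu-\mu+\Lambda_q\{(P_n-P)s(q-Y)+W_q\hat a\}.$$
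Bounding the three terms separately yields, with probability tending to one,
$$|\mathcal E_n(q)|\le C\sup_{i\ge\min(j,J)-1}\Xi_i/\ell_i+C|\hat a|P[F_q\omega_q]/\ell_j.\tag{S.8}$$

For $j\le J$, we need a finer bound. Let $g=\psi_{q,\hat t,\hat a}-\psi_{q,0,0}$ and $\zeta=\hat R(\hat q)-R(q)$. The $\hat Y_i$ are distinct, so optimality of $\hat q$ gives $|\zeta|\le1/n$. We have
$$\zeta=(P_n-P)s(q-Y)+H^{-1}(P_n-P)g+H^{-1}Pg.$$
Let $\mathcal T=P[F_q\min(\eta,\eta^2)]$, with $\eta$ evaluated at $(\hat t,\hat a)$. Lemma S.1(iii) gives $Pg=H(V_qH\hat t+W_q\hat a)+O(\mathcal T)$. Moreover, $\tilde\mu-\mu=d\pi^{-1}(q)H\hat t+O(r|\hat t|^2)$, and $r|\hat t|^2\le\mathcal T/\ell_j$. Applying $\Lambda_q$ to the last display, we obtain
$$\mathcal E_n(q)=\Lambda_q\{\zeta-H^{-1}(P_n-P)g\}+O(\mathcal T/\ell_j).\tag{S.9}$$

By Lemmas S.4–S.6, we may assume that $r|\hat t|+|\hat a|\le Mn^{-1/2}$ for all $q$ of level at most $J$. Put $\varepsilon_j=2^{j-J}$, and consider the class of all increments $\psi_{q,t,a}-\psi_{q,0,0}$ at level $j$ that obey this constraint. Its members have $\eta\le C\varepsilon_j(1+r\omega_q)$, so their second moments are at most $CP[F_q^2\eta]\le C\varepsilon_j$. The envelope $C(1+F_j)$ is at most $C2^j$, and its second moment is bounded above and below. By (S.6), the expected supremum of $|\mathbb G_n|$ over the class is at most $C\varepsilon_j^{1/3}$. Since $\sum_{j\le J}\varepsilon_j^{1/12}\le C$,
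$$|(P_n-P)g|\le O_{\rm P}(n^{-1/2})\,\varepsilon_j^{1/4}.$$
Next, $|H\zeta|\le Cn^{-1/2}\varepsilon_j$. By Lemma S.2,
$$\mathcal T\le P[F_q\eta^{3/2}]\le C(rL_j|\hat t|^{3/2}+n^{-3/4}\sqrt\rho)\le Cn^{-1/2}\varepsilon_j^{1/2}\{1+L_j(\sqrt n\,r|\hat t|)^{3/2}\}.$$
Substituting in (S.9), we get, for $j\le J$,
$$|\mathcal E_n(q)|\le O_{\rm P}(n^{-1/2})\,\frac{\varepsilon_j^{1/4}}{\ell_j}\Big\{1+(1+j)\big(\sqrt n\,\Xi_j/\ell_j\big)^{3/2}\Big\}.\tag{S.10}$$

For $j\le J/2$, this bound is $O_{\rm P}(n^{-1/2}J2^{-J/8})$. For $j>J/2$, the bound (S.8) is $o_{\rm P}(n^{-1/2})$ by Lemma S.5(i) and (S.3). This proves (i).

For (ii), it suffices to treat
$$\mathbb G_n\phi_{\alpha,u}=\Gamma_qK^{-1}\mathbb G_ns(Y)-\Lambda_q\mathbb G_ns(q-Y).$$
The matrix $\Gamma_q$ is continuous and, by (S.3), tends to $-I$ as $|q|\to\infty$. Hence the first term is asymptotically equicontinuous on $[0,1]\times\mathcal U$.

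The class $\{s(q-\cdot)\}$ is bounded, VC and $L^2$-continuous in $q$. The second term is therefore asymptotically equicontinuous on $[0,\alpha_0]\times\mathcal U$ for each $\alpha_0<1$. Its norm is at most $C\sqrt n\,\Xi_j/\ell_j$, so its supremum over $\alpha\ge\alpha_n$ is $o_{\rm P}(1)$ for every sequence $\alpha_n\to1$. Extended by zero at $\alpha=1$, it is thus asymptotically equicontinuous on the whole index set. The multivariate central limit theorem identifies the limit. ∎

### S.4. Proofs of Theorems 3.2 and 3.3

For $d\ge4$, both results rest on the following expansion, in which $U_i=s(Y_i)$.

**Lemma S.7.** *Under Assumption A with $k\ge3$,*
$$\Delta_n=\frac2n\max_{i\le n}\frac{1+|U_i's(\hat a)|}{\delta(X_i)\sigma^2(U_i)}+o_{\rm P}(\lambda_n).$$

*Proof.* Here $\lambda_n=n^{-1+1/k}$. Recall that $\delta_n=n^{-1/k}(\log n)^{-3}$. Put $r_n=n^{-1/k}(\log n)^2$ and $I_q=\{i:|X_i-\mu|\le\delta_n\}$. With probability tending to one:

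- $\min_i\delta(X_i)\ge n^{-1/k}/\log n$;
- every $I_q$ has at most $\log n$ elements;
- every $I_q$ with $r<r_n$ has at most one element.

Indeed, union bounds show that these events fail with probabilities at most $C(\log n)^{-k}$, $n(Cn\delta_n^k)^{\lfloor\log n\rfloor}$ and $Cn^2r_n^k\delta_n^k$, respectively. We work on their intersection.

*Step 1: only the observations in $I_q$ matter.* By optimality, $R(q)=n^{-1}\sum_is_i^*$, where $|s_i^*|\le1$, and $s_i^*=s(\hat q-\hat Y_i)$ unless $\hat q=\hat Y_i$. We claim that
$$\mathcal E_n(q)=-\frac1n\Lambda_q\sum_{i\in I_q}\{s_i^*-s(q-Y_i)\}+o_{\rm P}(\lambda_n).\tag{S.11}$$
If $j>J$, then $I_q$ is empty. In that case (S.8) and Lemmas S.2 and S.5(iii) give $\mathcal E_n(q)=O_{\rm P}(n^{-1/2}\gamma_n+n^{-1}\log n)=o_{\rm P}(\lambda_n)$.

If $j\le J$, we use (S.9), again with $r|\hat t|+|\hat a|\le Mn^{-1/2}$. Lemmas S.5(iii) and S.6 give $|\hat t|=O_{\rm P}(\gamma_n)$, so
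$$\mathcal T\le P[F_q\eta^2]\le C(r|\hat t|^2+n^{-1})=o_{\rm P}(\lambda_n).$$
Since $F_q\le C\min(r\delta^{-2},\delta^{-1})$, we have $|g|\le Cn^{-1/2}\omega_q^2$. Let $B_q=\{\delta\le\delta_n\}\cup\{|x-\mu|\le\delta_n\}$. By (S.2), $P[|g|;B_q]\le Cn^{-1/2}\delta_n^{k-2}=o(\lambda_n)$.

Restricted to $B_q^c$, the increments are bounded by $Cn^{-1/2}\delta_n^{-2}$ and have second moments at most $Cn^{-1}\delta_n^{-3/2}$. By (S.6) with a constant envelope, their contribution to $(P_n-P)g$ is
$$O_{\rm P}\big((n^{-1}\delta_n^{-3/4}+n^{-3/2}\delta_n^{-2})\log n\big)=o_{\rm P}(\lambda_n).$$
Thus $(P_n-P)g=n^{-1}\sum_{i\in I_q}g(X_i)+o_{\rm P}(\lambda_n)$.

Finally, $\zeta=0$ unless $\hat q=\hat Y_i$ for some $i$. In that case $\zeta=-s_i^*/n$ and $|X_i-\mu|\le Cn^{-1/2}$, so $i\in I_q$. This proves (S.11).

*Step 2: the contribution of one observation.* As $|\Lambda_q|\le C\rho$, the points with $r\ge r_n$ have $\mathcal E_n(q)=o_{\rm P}(\lambda_n)$. Consider then $r<r_n$ and $I_q=\{i\}$. Uniformly, $\delta(X_i)/r\to1$ and $|e-U_i|\to0$, by (S.1).

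Write $z=q-Y_i$ and $\hat q-\hat Y_i=z+w$. Since $r|\hat t|=O_{\rm P}(r_n\gamma_n)=o_{\rm P}(n^{-1/2})$ and $\rho=o(\sqrt n)$,
$$w=H\hat t+G(Y_i)\hat a+O(\rho^3|\hat a|^2)=\frac{\rho^2}2\big\{(2U_iU_i'-I)\hat a+o_{\rm P}(n^{-1/2})\big\}.$$
By Lemma S.4, $\sqrt n\,\hat a$ converges in law to $Z$, which is almost surely nonzero. Hence $e's(w)=U_i's(\hat a)+o_{\rm P}(1)$.

We next show that
$$|e'\{s_i^*-s(z)\}|\le1+|e's(w)|.\tag{S.12}$$
Otherwise, after possibly changing the sign of $e$, both $e's_i^*$ and $-e's(z)$ would exceed $b=|e's(w)|$. This would give $e'w=e'(z+w)-e'z>b(|z+w|+|z|)\ge b|w|$, a contradiction.

Conversely, for each $i$ with $\delta(X_i)\le r_n/2$, take $q=Y_i\pm\tau U_i$ and let $\tau\downarrow0$. Then $e's(z)=\pm1$ and $e's_i^*=U_i's(\hat a)+o_{\rm P}(1)$. For one of the two signs, equality holds in (S.12) up to $o_{\rm P}(1)$.

We now combine these bounds with (S.11), Lemma S.3(iii) and $\max_i1/\delta(X_i)=O_{\rm P}(n^{1/k})$. The observations with $\delta(X_i)>r_n/2$ contribute only $o(\lambda_n)$ to the stated expression, so the lemma follows. ∎

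*Proof of Theorem 3.2.* Part (i) follows from Lemma S.7.

For the upper bound in (ii), only $d=3$ remains. The hypothesis gives $p_j\ge c$ for large $j$, so $\ell_j\ge c(1+j)$. By Lemma S.5(ii), the braces in (S.10) are $O_{\rm P}(1)$. Since $\max_{j\le J}\varepsilon_j^{1/4}/(1+j)\le C/J$, the levels $j\le J$ contribute $O_{\rm P}(n^{-1/2}/J)$. The levels $j>J$ obey the same bound by (S.8) and Lemma S.5(ii).

For the lower bound, view the expression inside the norm defining $\Delta_n$ as a function of $q$. All its terms are continuous at $q=Y_i$, except $n^{-1}\Lambda_qs(Y_i-q)$. For a unit vector $h$, its limits along $Y_i\pm\tau h$ as $\tau\downarrow0$ therefore differ by $2\Lambda_{Y_i}h/n$. By Lemma S.3(ii),
$$\Delta_n\ge\frac1n|\Lambda_{Y_i}|\ge\frac c{n\,\delta(X_i)L_j}\qquad\text{whenever }X_i\in A_j.\tag{S.13}$$
Apply this to the observation nearest to $-m$. It has $\delta(X_i)=O_{\rm P}(n^{-1/k})$, because $f$ is bounded away from zero there. Its value of $L_j$ is bounded if $k\ge3$, and is $O_{\rm P}(\log n)$ if $k=2$. This proves (ii).

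For (iii), choose levels $1\le i_1<i_2<\cdots$ such that $b_{n_l}\le l^{-2}$, where $n_l=4^{i_l}$. Let $P$ be the equal mixture of the uniform distributions on $\{m'x>0\}$ and on $\bigcup_l\{A_{i_l}\cup(-A_{i_l})\}$.

Under the first component, caps centered at $m$ have maximal probability among caps of the same radius, strictly so for radii close to that of a hemisphere. This component thus has unique median $m$, and its matrix $K$ is positive definite. The second component is antipodally symmetric, so it adds a constant to the expected distance and nothing to $K$. Hence Assumption A holds.

We have $p_{i_l}\ge c$ and $L_{i_l}\le Cl$. A sample of size $n_l$ therefore meets $A_{i_l}$ with probability bounded away from zero. On that event, (S.13) gives $\sqrt{n_l}\,\Delta_{n_l}\ge c/l\ge c\,l\,b_{n_l}$. ∎

*Proof of Theorem 3.3.* For $z\in\mathcal U$, let
$$M_n(z)=2n^{-1/k}\max_{i:\,\delta(X_i)\le r_n}\frac{1+|U_i'z|}{\delta(X_i)\sigma^2(U_i)},$$
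with an empty maximum equal to zero. Lemma S.7 gives $\Delta_n/\lambda_n=M_n(s(\hat a))+o_{\rm P}(1)$. The Lipschitz constant of $M_n$ is $O_{\rm P}(1)$.

Use polar coordinates $-(\cos\vartheta)m+(\sin\vartheta)u$ around $-m$. In these coordinates, $\delta=\sin(\vartheta/2)$ and surface measure is $\sin^{k-1}\vartheta\,d\vartheta\,du$. By continuity of $f$ at $-m$, the probability that a given observation forces $M_n(z)>x$ is $n^{-1}\{\Theta(z)x^{-k}+o(1)\}$, uniformly in $z$, where
$$\Theta(z)=\frac{4^kf(-m)}k\int_{\mathcal U}\Big(\frac{1+|u'z|}{\sigma^2(u)}\Big)^k\,du.$$
Hence $\mathrm P[M_n(z)\le x]\to\exp\{-\Theta(z)x^{-k}\}$, uniformly in $z$.

It remains to decouple $\hat a$ from $M_n$, an instance of the classical asymptotic independence of sums and maxima. Replace each observation in $\{\delta\le r_n\}$ by an independent draw from $P$ conditioned on $\{\delta>r_n\}$. The new sample is independent of $M_n$, and only $O_{\rm P}((\log n)^{2k})$ observations have changed. By Lemma S.4, $\sqrt n\,\hat a=Z_n+o_{\rm P}(1)$, where $Z_n$ is a function of the new sample and converges in law to $Z$. Therefore $M_n(s(\hat a))=M_n(s(Z_n))+o_{\rm P}(1)$. Conditioning on $Z_n$ gives the limit $\mathrm E\exp\{-\Theta(s(Z))x^{-k}\}$, which is continuous in $x$. ∎
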